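# Full Load in Queue-Coupled Cellular Networks: Exact Energy Optimality with Individually Weak Interferers, and a Local Test in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yuan, Lei and Sun showed that full load minimizes transmission energy when the interference of each cell is replaced by its mean. We study the queueing network behind this approximation. Each cell has one queue with independent compound Poisson input, and transmits at a fixed power exactly while that queue is non-empty. Suppose that signal-to-interference-and-noise ratios (SINRs) lie in a fixed range, that cell demands are bounded below, and that each interferer contributes a sufficiently small share of any user's interference plus noise. We prove that full load then minimizes the energy of every cell simultaneously, with no error term. The admissible share is independent of the number of cells and of the job size distributions, and the total interference may be large. Under corresponding assumptions on the peak powers, this gives the exact stability region under power control, and a power update that converges to the optimum using only each cell's own stationary load. For arbitrary gains, implementable full load and job sizes of finite variance, we give an explicit test for local optimality of full load that is sharp except at equality.

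## I. Introduction

Base stations draw much of the energy used by a cellular network. Their transmission energy is hard to minimize, because each transmission slows down the neighbouring cells. A standard tool is the load coupling model [2], [3], which replaces the on-off interference of a cell by its mean. In this model, Ho, Yuan, Lei and Sun [1] proved that full load minimizes energy, and that a demand which cannot be served at full load cannot be served at all. The model has since been used for cell activation [4], cooperative transmission [5], per-user power control [6] and fast power computation [7].

All of these works average the interference. In the underlying network, a cell interferes while it has data to send. The cells therefore form a system of coupled queues with correlated activities [8]. Two such queues already lead to a boundary value problem [9]. For more queues, the stability criterion of [10] is stated through stationary distributions of subsystems, which are generally unknown. The averaging can also change the answer: a network that is infeasible according to [1] can be stable (Section VI).

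This raises three questions. First, are there networks of arbitrary size, with substantial interference, in which the conclusions of [1] hold exactly for the queues? Second, can the optimum be found from observed loads? Third, what decides the optimality of full load when some interferers are strong?

Our contributions are as follows. They concern fixed powers and one queue per cell, with independent compound Poisson inputs.

- Assume that SINRs are bounded above and below, cell demands are bounded below, and every interferer is individually weak. Then the error of the load coupling equation at a stable cell is small *relative to the idle fractions* of that cell and the cells that influence it (Section IV-C, Theorem 1).
- Under the same assumptions, a stable power vector spends more energy in every cell than the full-load solution does (Section IV-D, Theorem 2). This is the main result. When the assumptions are enforced by peak power limits, it yields the exact minimum energy and stability region (Corollary 1), and a convergent local power update (Section IV-E, Corollary 2).
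- For arbitrary gains with full load implementable, we define one explicit *muting margin* per cell. Full load is not locally optimal if some margin is negative. It is locally optimal if all margins are positive and job sizes have finite variance (Section V-C, Theorem 3).

The closest results we know concern slotted ALOHA, where one asks whether the stability region, optimized over access probabilities, equals the saturated throughput region. Anantharam [11] proved this for a particular arrival process that is correlated across users. Bordenave, McDonald and Proutière [12] proved it up to an error that vanishes as the number of users grows. A mean-field estimate of the latter kind cannot give exact optimality, because the energy gap itself vanishes as the network approaches full load. We need bounds proportional to the idle fractions, however small these are. Lemmas 4 and 6 supply them. Both are inspired by the result of Reiman and Williams [13] that a semimartingale reflecting Brownian motion is not pushed at intersections of faces. Neither uses a diffusion limit.

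Section II gives the model and Section III the problem. Sections IV and V treat global and local optimality, respectively. Section VI gives examples, and Section VII concludes.

*Notations:* Vector inequalities, including strict ones, hold in every component. We write $\mathbf 0$ and $\mathbf 1$ for the all-zeros and all-ones vectors, $e_k$ for a unit vector, $\rho(\cdot)$ for the spectral radius, and $a^+=\max\{a,0\}$. Logarithms are natural.

## II. System Model

### A. Preliminaries

The cells are $\mathcal N=\{1,\dots,n\}$. Cell $i$ uses power $p_i>0$ and serves its own finite, non-empty set of users $\mathcal J_i$. User $j$ has demand $r_j>0$, and $R_i=\sum_{j\in\mathcal J_i}r_j$. The gain from cell $k$ to user $j$ is $g_{kj}\ge0$, and is positive for the serving cell. The noise power is $\sigma^2>0$. For an activity vector $b\in[0,1]^n$ and $j\in\mathcal J_i$, define

$$
\mathsf{SINR}_j(b,p)=\frac{p_ig_{ij}}{\sigma^2+\sum_{k\ne i}p_kg_{kj}b_k},\qquad
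f_i(b;p)=\sum_{j\in\mathcal J_i}\frac{r_j}{\log(1+\mathsf{SINR}_j(b,p))}.
$$

### B. Load Coupling

The averaged model defines the load by the non-linear load coupling equation (NLCE) $x=f(x;p)$. The *full-load power* $p^\star$ is the solution of

$$
f(\mathbf 1;p^\star)=\mathbf 1. \tag{1}
$$

If it exists, full load is called implementable. The solution is then unique and can be computed iteratively [1, Theorem 2]. The following standard facts are proved in the Appendix.

**Lemma 1.** Let $q>\mathbf 0$.

(a) If $f(\mathbf 1;q)\le\mathbf 1$, then $p^\star$ exists.

(b) If $p^\star$ exists and each $i$ satisfies $f_i(\mathbf 1;q)\le1$ or $q_i\ge p_i^\star$, then $q\ge p^\star$.

(c) If $p^\star$ exists and $f(\mathbf 1;q)\ge\mathbf 1$, then $q\le p^\star$.

### C. Queue Coupling

One unit of work in cell $i$ consists of $r_j$ nats for each $j\in\mathcal J_i$, and the scheduler delivers data in these proportions. Under activity $b$, the cell therefore serves work at speed

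$$
s_i(b;p)=1/f_i(b;p).
$$

With one user per cell, this describes every work-conserving discipline, including processor sharing.

Jobs arrive at cell $i$ as a Poisson process of rate $\nu_i$. Their sizes are positive and i.i.d. with mean $1/\nu_i$, and otherwise arbitrary. The inputs of different cells are independent. Let $A_i(u,t]$ be the work arriving in $(u,t]$, and write $A_i(t)=A_i(0,t]$.

Let $V_i(t)$ be the backlog. The busy and idle indicators are $B_i=1\{V_i>0\}$ and $U_i=1-B_i$. Between arrivals, $V_i$ decreases at rate $B_is_i(B;p)$.

Since the speeds are non-increasing in $b$, the network is *monotone*: for fixed inputs, raising the initial backlogs or lowering the speed functions can only raise later backlogs. Start the network empty at time $-T$ and let $T\to\infty$. The backlogs increase to a stationary limit, possibly infinite in some cells. Unless stated otherwise, probabilities refer to this limit. The *load* and the *idle fraction* are

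$$
x_i=x_i(p)=\mathbb EB_i,\qquad \varepsilon_i=1-x_i .
$$

The backlog of cell $i$ is finite exactly when $x_i<1$, because a finite backlog empties during a long enough gap between arrivals. We call $p$ *stable* if $x(p)<\mathbf 1$.

A *speed process* is a stationary function $s(t)$ of the inputs up to time $t$ that is bounded above and away from zero. Define

$$
V_i[s](t)=\sup_{u\le t}\Big\{A_i(u,t]-\int_u^ts\Big\},\qquad U_i[s]=1\{V_i[s]=0\}.
$$

By monotone convergence, $U_i=U_i[s_i]$, where $s_i$ abbreviates $s_i(B(t);p)$. The next lemma collects facts due to Loynes [15] and Takács [16]; see the Appendix.

**Lemma 2.**

(a) $\mathbb E[sU_i[s]]=(\mathbb Es-1)^+$.

(b) If $s'\le s$, then $U_i[s']\le U_i[s]$ and $\mathbb E(U_i[s]-U_i[s'])\le\mathbb E(s-s')/\inf s$.

(c) A queue of constant speed $c$ that starts empty is idle at time $t$ with probability $\mathbb E(1-A_i(t)/(ct))^+$. This probability is non-increasing in $t$.

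In particular, $\varepsilon_i>0$ if and only if $\mathbb Es_i>1$. In that case work is conserved:

$$
\mathbb E[B_is_i]=1. \tag{2}
$$

Comparison with the constant speed $s_i(\mathbf 1;p)$ also gives

$$
x_i(p)\le f_i(\mathbf 1;p). \tag{3}
$$

We shall twice *cover an event by windows*. Let $\mathcal E$ be an event determined by the current idle indicators. Open a window of length $T$ when $\mathcal E$ first holds. Once it has closed, open another when $\mathcal E$ next holds, and so on. The windows are disjoint and cover all times at which $\mathcal E$ holds. By right-continuity, $\mathcal E$ holds at the start of each window. The starts are stopping times, so the subsequent arrivals are independent of the past.

## III. Energy Minimization Problem

Cell $i$ spends energy $p_ix_i(p)$ per unit time. Given peak powers $\bar p$, the problem is

$$
P1:\qquad \inf\ \ p^Tx(p)\qquad\text{s.t.}\quad \mathbf 0<p\le\bar p,\quad p\text{ is stable}.
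$$

This is the problem of [1] with the solution of the NLCE replaced by the load of the queues.

Suppose that $p^\star<\bar p$. For small $t>0$, the vector $(1+t)p^\star$ is feasible by (3), and its energy is at most $(1+t)\mathbf 1^Tp^\star$. Thus $\mathbf 1^Tp^\star$ is an upper bound on the value of $P1$. We say that *full load is optimal* if equality holds.

The lower bound is the difficult direction. Rate is convex in interference, so a cell benefits when its interferers are idle together. The coupling encourages this, since an idle cell helps its neighbours to empty.

## IV. Global Optimality of Full Load

### A. Regularity of Power

Fix $K>1$. We call $p$ *$(K,\delta)$-regular* if, for all $i$, all $j\in\mathcal J_i$ and all $k\neq i$,

$$
R_i\ge\frac1K,\qquad \frac1K\le\mathsf{SINR}_j(\mathbf 1,p)\le\mathsf{SINR}_j(\mathbf 0,p)\le K,\qquad
w_{jk}\triangleq\frac{p_kg_{kj}}{\sigma^2+\sum_{l\ne i}p_lg_{lj}}\le\delta .
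$$

Set $w_{ji}=0$ for $j\in\mathcal J_i$. Only the individual shares $w_{jk}$ must be small. Their sum over $k$ may be as large as $a_0\triangleq1-K^{-2}$, and cannot be larger.

In Sections IV-A to IV-C, $p$ is $(K,\delta)$-regular. Throughout Section IV, $C\ge1$ denotes constants that depend only on $K$. "For small $\delta$" means for $\delta$ below a positive threshold that depends only on $K$ and the numerical parameters in the statement. No threshold depends on the network or on the input distributions.

Cells with $\varepsilon_k=0$ are never idle and act as noise. Until Theorem 2, cell indices therefore range over $\mathcal U=\{k:\varepsilon_k>0\}$. For $i\in\mathcal U$ and $j\in\mathcal J_i$, put

$$
\alpha_j=\frac{r_j}{R_i},\qquad W_{ik}=\sum_{j\in\mathcal J_i}\alpha_jw_{jk},\qquad z_j(u)=\sum_{k\in\mathcal U}w_{jk}u_k .
$$

The matrix $W$ has row sums at most one. The share of interference that is currently absent is $Z_j=z_j(U)\in[0,a_0]$, and its mean is $\bar z_j=z_j(\varepsilon)$. With $\gamma_j=\mathsf{SINR}_j(\mathbf 1,p)$, define on $[0,a_0]^{\mathcal J_i}$

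$$
F_i(z)=\sum_{j\in\mathcal J_i}\frac{r_j}{\log(1+\gamma_j/(1-z_j))},\qquad S_i=1/F_i .
$$

Then $s_i=S_i(Z)$ and $f_i(x;p)=F_i(\bar z)$.

Since $\mathbb Es_i>1$, we have $1/K\le R_i\le\log(1+K)$. Also, $\gamma_j/(1-z_j)\in[1/K,K^3]$. Differentiating on this compact range gives

$$
\frac1C\le F_i\le C,\qquad \frac{\alpha_j}{C}\le-\frac{\partial F_i}{\partial z_j}\le C\alpha_j,\qquad 0\le\frac{\partial S_i}{\partial z_j}\le C\alpha_j, \tag{4}
$$

$$
|S_i(z')-S_i(z)-\nabla S_i(z)^T(z'-z)|\le C\sum_j\alpha_j(z_j'-z_j)^2. \tag{5}
$$

The elasticity of $\log(1+\gamma)$ is $\gamma/((1+\gamma)\log(1+\gamma))$, which decreases in $\gamma$. Let $\kappa<1$ be its value at $\gamma=1/K$. For $\varrho\ge1$, it follows that

$$
1-z'_j\le\varrho(1-z_j)\ \text{ for all }j\quad\Longrightarrow\quad F_i(z')\le\varrho^{\kappa}F_i(z). \tag{6}
$$

### B. Concentration of Interference

We begin with a law of large numbers.

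**Lemma 3.** Let $\eta>0$. For small $\delta$, we have $\mathbb E|Z_j-\bar z_j|\le\eta$ for all $j$.

*Proof:* Iterate the monotone map $u\mapsto\big((1-F_k(z(u)))^+\big)_k$. Let $\underline u^t$ and $\overline u^t$ be the iterates from $\mathbf 0$ and $\mathbf 1$, so that $\underline u^t\le\overline u^t$.

By (4), $\mathbf 1-\underline u^1\le C(\mathbf 1-\overline u^1)$. Suppose $\mathbf 1-\underline u^t\le\varrho(\mathbf 1-\overline u^t)$ with $\varrho\geq1$. Then $1-z_j(\underline u^t)\le\varrho(1-z_j(\overline u^t))$, so (6) gives $\mathbf 1-\underline u^{t+1}\le\varrho^\kappa(\mathbf 1-\overline u^{t+1})$. Hence

$$
0\le\overline u^t_k-\underline u^t_k\le C^{\kappa^{t-1}}-1. \tag{7}
$$

Let $d_t$ be the largest of the numbers $\mathbb E(Z_j-z_j(\overline u^t))^+$ and $\mathbb E(z_j(\underline u^t)-Z_j)^+$ over all $j$. Then $d_0=0$.

Put $c_k=S_k(z(\overline u^t))$. By (4), $\mathbb E(s_k-c_k)^+\le Cd_t$. Lemma 2(b), applied to the speeds $c_k\le\max\{s_k,c_k\}$, gives $\mathbb E(U_k-U_k[c_k])^+\le Cd_t$. The variables $U_k[c_k]$ are independent, with means $\overline u_k^{t+1}$. Their sum with weights $w_{jk}$ has variance at most $\delta$. Therefore

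$$
\mathbb E(Z_j-z_j(\overline u^{t+1}))^+\le Cd_t+\sqrt\delta .
$$

The lower deviation is bounded in the same way, using $c_k=S_k(z(\underline u^t))$ and the speeds $\min\{s_k,c_k\}\le c_k$. Thus $d_{t+1}\le Cd_t+\sqrt\delta$.

First choose $t$ to make (7) small, and then choose $\delta$ to make $d_t$ small. This makes $\mathbb E|Z_j-z_j(\underline u^t)|\le\eta/2$, which implies the claim. ∎

Lemma 3 is too weak when the idle fractions are much smaller than $\eta$. The next lemma is the key step for that case. It allows the speeds to depend on all the inputs.

**Lemma 4.** Let $c>1$, $1-1/c<a<1$ and $\eta>0$. There is $\tau\in(0,1)$, depending only on $c,a,\eta$, with the following property. For any speed processes $s_k$ with values in $[1-\tau,c]$, and any weights $0\le w_k\le\tau$ with $\sum_kw_k\le1$,

$$
\mathbb P\Big(\sum_kw_kU_k[s_k]\ge a\Big)\le\eta\sum_kw_k\,\mathbb EU_k[s_k].
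$$

*Proof:* The idea is that an episode of joint idleness ends quickly, but is followed by a long period in which a nearly critical queue keeps returning to zero. In this proof, write $U_k=U_k[s_k]$ and $\beta=(a-1+1/c)/3$.

*Time scales:* Let $\phi_k(t)=\mathbb E(1-A_k(t)/t)^+$. This function is continuous and non-increasing, with limits $1$ at zero and $0$ at infinity. Choose $T_k$ with $\phi_k(T_k)=\beta$.

For i.i.d. centered variables $Y_1,\dots,Y_N$, symmetrization and Khintchine's inequality give

$$
\mathbb E\Big|\sum_lY_l\Big|\ge\frac14\,\mathbb E\Big(\sum_lY_l^2\Big)^{1/2}\ge\frac{\sqrt N}{4}\,\mathbb E|Y_1| .
$$

Since $2t\phi_k(t)=\mathbb E|A_k(t)-t|$, we obtain

$$
\phi_k(NT_k)\ge\beta/(4\sqrt N). \tag{8}
$$

Fix an integer $m$, put $N=\lceil e^{2\beta^2m}\rceil$, and require $\tau\le\beta/(8\sqrt N)$.

*A fixed set of cells:* Take at most $m$ distinct cells, listed in non-decreasing order of $T_k$. Let $\mathcal E$ be the event that at least $(a-\beta)m$ of them are idle. Let $\mathcal E_k$ be the event that $k$ is idle and at least $(a-\beta)m$ cells are idle among those listed up to and including $k$. By considering the last idle cell in the list, $\mathcal E=\bigcup_k\mathcal E_k$.

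Cover $\mathcal E_k$ by windows of length $T=NT_k$. Condition on the past at the start of a window, and measure time $t$ from there.

A cell $l$ can be idle only if a queue with the same input, speed $c$ and an empty start is idle. These comparison queues are independent. If $l$ is listed no later than $k$ and $t\ge T_k$, Lemma 2(c) bounds their idle probabilities by

$$
1-1/c+\phi_l(t)\le a-2\beta .
$$

By Hoeffding's inequality, the expected time in $\mathcal E_k$ during the window is at most $T(1/N+e^{-2\beta^2m})$.

On the other hand, cell $k$ starts the window empty and has speed at least $1-\tau$. By Lemma 2(c) and (8), it is idle at each time in the window with probability at least $\phi_k(T)-\tau\ge\beta/(8\sqrt N)$.

The ratio of the expected time in $\mathcal E_k$ to the expected idle time of $k$ is therefore at most

$$
\frac{8\sqrt N}{\beta}\Big(\frac1N+e^{-2\beta^2m}\Big)\le\frac{23}{\beta}e^{-\beta^2m}\triangleq\eta_m .
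$$

Summing over windows opened before time $H$ gives $H\,\mathbb P(\mathcal E_k)\le\eta_m(H+T)\,\mathbb EU_k$. Let $H\to\infty$ and sum over the listed cells:

$$
\mathbb P(\mathcal E)\le\eta_m\sum_k\mathbb EU_k. \tag{9}
$$

*Sampling:* Draw $k_1,\dots,k_m$ independently of each other and of the inputs. Each draw is cell $k$ with probability $w_k$, and otherwise a dummy that is never idle. Now let $\mathcal E$ be the event that at least $(a-\beta)m$ draws are idle. Given inputs with $\sum_kw_kU_k\ge a$, this event has probability at least $1-e^{-2\beta^2m}$, which exceeds $1/2$ for large $m$.

Given draws in which no real cell repeats, (9) applies. Given any other draws, the probability of $\mathcal E$ is at most $\sum_l\mathbb EU_{k_l}$. Conditionally on any one draw, a real cell repeats with probability at most $m^2\tau$. Hence

$$
\mathbb P\Big(\sum_kw_kU_k\ge a\Big)\le2m(\eta_m+m^2\tau)\sum_kw_k\mathbb EU_k .
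$$

Choose $m$ large and then $\tau$ small. ∎

### C. Accuracy of Load Coupling

For $0<\theta\le1/2$, we measure the idleness around each cell by

$$
y=\sum_{t\ge1}\theta^{t-1}W^t\varepsilon .\qquad\text{Then}\quad \mathbf 0\le y\le2\cdot\mathbf 1\quad\text{and}\quad W(\varepsilon+\theta y)=y. \tag{10}
$$

**Lemma 5.** Let $\eta>0$ and $0<\theta\le1/2$. For small $\delta$, we have $\sum_{j\in\mathcal J_i}\alpha_j\operatorname{Var}Z_j\le\eta y_i$ for all $i\in\mathcal U$.

*Proof:* Put $\Delta_j(a)=\mathbb E(Z_j-\bar z_j-a)^+$ and $D_i(a)=\sum_{j\in\mathcal J_i}\alpha_j\Delta_j(a)$. Fix $\eta'>0$ and $0<a\le a_0$, and let $a'=1-(1-a)^{(1+\kappa)/2}$. We first prove that, for small $\delta$,

$$
D(a')\le\eta'(W+W^2)\varepsilon+CWD(a). \tag{11}
$$

Choose $c>(1-a)^{-\kappa}$ and $a''$ with $1-1/c<a''<a'$. Take $\tau$ from Lemma 4 for $(c,a'',\eta')$, and require $\delta\le\tau$. Call cell $k$ *nearly critical* if $(\varepsilon+W\varepsilon)_k\le\zeta$, where $\zeta>0$ is chosen next.

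For such a cell, (2) and (4) give

$$
S_k(\mathbf 0)(1-\varepsilon_k)\le1\le\mathbb Es_k\le S_k(\mathbf 0)+C(W\varepsilon)_k .
$$

Thus $|S_k(\mathbf 0)-1|\le C\zeta$. By (6), $S_k(a\mathbf 1)\le(1-a)^{-\kappa}S_k(\mathbf 0)$. Using (4) and $\sum_{j\in\mathcal J_k}\alpha_j\bar z_j=(W\varepsilon)_k\le\zeta$, we get

$$
1-C\zeta\le s_k\le(1-a)^{-\kappa}+C\zeta+C\sum_{j\in\mathcal J_k}\alpha_j(Z_j-\bar z_j-a)^+ .
$$

Choose $\zeta$ so that $C\zeta\le\min\{\tau,\,c-(1-a)^{-\kappa}\}$. Then $\min\{s_k,c\}$ lies in $[1-\tau,c]$, and $\mathbb E(s_k-c)^+\le CD_k(a)$. By Lemma 2(b), the indicator $U_k'=U_k[\min\{s_k,c\}]$ satisfies

$$
U'_k\le U_k,\qquad\mathbb E(U_k-U_k')\le CD_k(a).
$$

Now fix a user $j$, and put $\pi_j=\sum_kw_{jk}(\varepsilon+W\varepsilon)_k$. If $\pi_j>\zeta(a'-a'')$, Lemma 3 gives $\Delta_j(a')\le\eta'\pi_j$ for small $\delta$.

Otherwise, the cells that are not nearly critical have total weight at most $a'-a''$. Let $\sum'$ denote summation over nearly critical cells. Then

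$$
(Z_j-a')^+\le1\Big\{{\sum_k}'w_{jk}U_k'\ge a''\Big\}+{\sum_k}'w_{jk}(U_k-U_k').
$$

Lemma 4 yields $\Delta_j(a')\le\eta'\pi_j+C\sum_kw_{jk}D_k(a)$. This bound holds in both cases, and averaging it with weights $\alpha_j$ proves (11).

Next, start from $a_0$ and set $a_{t+1}=1-(1-a_t)^{(1+\kappa)/2}$. These levels decrease to zero, so we can fix $\ell$ with $4a_\ell\le\eta/2$. Since $D(a_0)=\mathbf 0$, applying (11) $\ell$ times gives

$$
D(a_\ell)\le\eta'\sum_{t<\ell}C^tW^t(W+W^2)\varepsilon\le2\eta'(C/\theta)^\ell y .
$$

Choose $\eta'$ so that $D(a_\ell)\le\eta y/4$.

Finally, if $\bar z_j>a_\ell$, Lemma 3 gives $\operatorname{Var}Z_j\le\mathbb E|Z_j-\bar z_j|\le\eta\bar z_j/2$ for small $\delta$. If $\bar z_j\le a_\ell$, we use the inequality $z^2\le4a_\ell z+2(z-2a_\ell)^+$, valid on $[0,1]$. In both cases,

$$
\operatorname{Var}Z_j\le\eta\bar z_j/2+2\Delta_j(a_\ell).
$$

Average over $j$ and use $W\varepsilon\le y$. ∎

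**Theorem 1.** For all $K>1$, $\eta>0$ and $0<\theta\le1/2$, there is $\delta>0$ such that every $(K,\delta)$-regular $p$ satisfies

$$
|x_i-f_i(x;p)|\le\eta(\varepsilon_i+y_i)\qquad\text{whenever }x_i<1 .
$$

*Proof:* Let $Y=S_i(Z)-S_i(\bar z)$. By (2), $1=x_iS_i(\bar z)+\mathbb EY-\mathbb E[U_iY]$. Hence

$$
f_i(x;p)-x_i=F_i(\bar z)\big(\mathbb EY-\mathbb E[U_iY]\big).
$$

Apply Lemma 5 with a parameter $\eta_1\le1$. By (5), $|\mathbb EY|\le C\eta_1y_i$. By (4), $\mathbb EY^2\le C\eta_1y_i$, so the Cauchy–Schwarz inequality gives $|\mathbb E[U_iY]|\le C\sqrt{\eta_1\varepsilon_iy_i}$. The error is thus at most $C\sqrt{\eta_1}(\varepsilon_i+y_i)$. Take $\eta_1$ small. ∎

### D. Main Result: Full Load is Exactly Optimal

Running below full load costs energy in proportion to the idle fraction. By Theorem 1, the benefit from fluctuating interference is an arbitrarily small multiple of the nearby idle fractions. We now show that the cost outweighs the benefit in every cell.

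**Theorem 2.** For every $K>1$ there are $\delta,\lambda>0$, depending only on $K$, such that the following holds in every network. If $p$ is $(K,\delta)$-regular and stable, then $p^\star$ exists and

$$
p_ix_i(p)\ \ge\ p_i^\star+\lambda p_i\big(1-x_i(p)\big)\qquad\text{for all }i\in\mathcal N. \tag{12}
$$

Inequality (12) also holds without stability if $p^\star$ exists and $p\ge p^\star$ is $(K,\delta)$-regular.

*Proof:* We construct a power vector that serves the demand at full load with less energy than $p$ uses. Define

$$
b_i=x_i-\lambda(\varepsilon_i+\theta y_i)\ \ (i\in\mathcal U),\qquad b_i=1\ \ (i\notin\mathcal U),\qquad q_i=p_ib_i .
$$

Let $i\in\mathcal U$. By (2) and (4), $x_i\ge1/C_1$ for a constant $C_1=C_1(K)$. If $\lambda\le1/(4C_1)$, then (10) gives $b_i\ge1/(2C_1)$.

For small $\delta$, Theorem 1, (4) and the identity in (10) give

$$
f_i(b;p)\le f_i(x;p)-\frac{\lambda y_i}{C}\le x_i+\eta(\varepsilon_i+y_i)-\frac{\lambda y_i}{C}. \tag{13}
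$$

For $j\in\mathcal J_i$, we have $\mathsf{SINR}_j(\mathbf 1,q)=b_i\gamma$, where $\gamma=\mathsf{SINR}_j(b,p)\in[1/K,K]$. The function $t\mapsto\log(1+t\gamma)/\log(1+\gamma)$ fixes $0$ and $1$, and its second derivative on $[0,1]$ is at most $-1/C$. It is therefore at least $t+t(1-t)/(2C)$.

Apply this at $t=b_i$, using $b_i\ge1/(2C_1)$ and $1-b_i\ge\varepsilon_i$. Together with (13), it gives

$$
f_i(\mathbf 1;q)\le\frac{x_i+\eta(\varepsilon_i+y_i)-\lambda y_i/C_0}{x_i-\lambda(\varepsilon_i+\theta y_i)+\varepsilon_i/C_0}, \tag{14}
$$

where $C_0\ge C_1$ depends only on $K$. Choose

$$
\lambda=\frac1{4C_0},\qquad\theta=\frac1{2C_0},\qquad\eta=\frac{\lambda}{2C_0},
$$

and take $\delta$ from Theorem 1. The numerator of (14) minus its denominator is

$$
(\eta+\lambda-1/C_0)\,\varepsilon_i+(\eta+\lambda\theta-\lambda/C_0)\,y_i\le0 .
$$

So $f_i(\mathbf 1;q)\le1$ for every $i\in\mathcal U$.

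If $p$ is stable, then $\mathcal U=\mathcal N$, and $p^\star$ exists by Lemma 1(a). If instead $p\ge p^\star$, then $q_i=p_i\ge p_i^\star$ outside $\mathcal U$. In both cases, Lemma 1(b) gives $p_i^\star\le q_i\le p_i(x_i-\lambda\varepsilon_i)$. ∎

Regularity can be guaranteed in advance by conditions on the network data.

**Corollary 1.** For every $L>1$ there is $\delta>0$, depending only on $L$, with the following property. Suppose that, for all $i$, all $j,j'\in\mathcal J_i$ and all $k\ne i$,

$$
R_i\ge1/L,\qquad g_{ij}\le Lg_{ij'},\qquad\sum_{l\in\mathcal N}\bar p_lg_{lj}\le L\sigma^2,\qquad\bar p_kg_{kj}\le\delta\sigma^2. \tag{15}
$$

Then a stable $p\le\bar p$ exists if and only if $p^\star$ exists and $p^\star<\bar p$. In that case, the value of $P1$ is $\mathbf 1^Tp^\star$, and the infimum of the energy of each cell $i$ is $p_i^\star$. All these infima are approached along $(1+t)p^\star$ as $t\downarrow0$.

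*Proof:* Put $K=L^2(1+L)$. We claim that every $p\le\bar p$ with $f(\mathbf 0;p)\le\mathbf 1$ is $(K,\delta)$-regular. In each cell, some user has $\log(1+\mathsf{SINR}_j(\mathbf 0,p))\ge R_i\ge1/L$. All users of that cell then have $1/L^2\le\mathsf{SINR}_j(\mathbf 0,p)\le L$. Interference lowers the SINR by a factor of at most $1+L$, and $w_{jk}\le\delta$. This proves the claim.

A stable $p$ has $\mathbb Es_i>1$ for all $i$, and hence $f(\mathbf 0;p)<\mathbf 1$. Theorem 2 gives $p_i^\star<p_ix_i<\bar p_i$. The converse and the matching upper bounds follow from (3), as in Section III. ∎

**Remark 1.** Under (15), the stability region under power control and the minimum energy depend on the traffic only through its mean. This holds for each finite network, including those whose job sizes have infinite variance or whose cells operate on very different time scales.

### E. Algorithm for Optimal Power Vector

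Solving (1) directly requires the gains and demands. By Theorem 2, it suffices for each cell to multiply its power by its own stationary load:

$$
p_i^{\ell+1}=p_i^\ell\,x_i(p^\ell). \tag{16}
$$

A similar multiplicative update for the averaged model appears in [7]. Here the load is that of the queues.

**Corollary 2.** Assume (15), with $\delta$ as in Corollary 1. If $p^\star\le p^0\le\bar p$, the iterates (16) decrease to $p^\star$.

*Proof:* Every $p$ with $p^\star\le p\le\bar p$ has $f(\mathbf 0;p)\le\mathbf 1$, and so is regular. By Theorem 2 and induction, $p^\star\le p^{\ell+1}\le p^\ell$. The iterates thus have a limit $p^\infty\ge p^\star$, and $x(p^\ell)\to\mathbf 1$. By (3), $f(\mathbf 1;p^\infty)\ge\mathbf 1$. Lemma 1(c) gives $p^\infty=p^\star$. ∎

**Remark 2.** We do not claim that every iterate is stable. The limit is critically loaded, and any uniform increase of the limiting powers makes it stable.

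## V. Local Optimality for Arbitrary Gains

We now drop regularity. The network is arbitrary but fixed, and $p^\star$ is assumed to exist.

### A. Muting Margins

Define two $n\times n$ matrices by

$$
M_{ik}=s_i(\mathbf 1-e_k;p^\star)-1,\qquad G_{ik}=\frac{\partial s_i(\mathbf 1;p)}{\partial\log p_k}\bigg|_{p=p^\star}.
$$

Here $M_{ik}\ge0$ is the speed that cell $i$ gains when cell $k$ alone is silent, and $M_{kk}=0$. The matrix $G$ has non-positive off-diagonal entries. Its row sums are positive because $\sigma^2>0$. Hence $G$ is invertible and $G^{-1}$ is non-negative. Put

$$
v^T=(p^\star)^TG^{-1},\qquad\mu_k=v_k-\sum_iv_iM_{ik}-p_k^\star. \tag{17}
$$

The entry $v_i>0$ is the marginal network energy needed to raise the speed of cell $i$. We call $\mu_k$ the *muting margin* of cell $k$. It is the value of the service lost by silencing $k$, less the value of the service gained elsewhere and the energy saved.

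### B. Simultaneous Idleness

The margins involve only $n$ of the $2^n-1$ idle patterns. The next lemma shows that the other patterns do not matter near $p^\star$, however much speed they provide.

**Lemma 6.** Suppose that job sizes have finite variance and $\rho(M)<1$. For every $\eta>0$, all $p$ in some neighbourhood of $p^\star$ satisfy

$$
\mathbb P(\text{at least two cells are idle})\le\eta\,\mathbb P(\text{at least one cell is idle}).
$$

*Proof:* For $\mathcal S\subseteq\mathcal N$, the *$\mathcal S$-network* consists of the queues in $\mathcal S$, with all other cells interfering permanently. Given an initial state and a stopping time $\tau$, define three expected times in $[0,\tau]$:

- $X(\tau)$, during which at least one cell of $\mathcal S$ is idle;
- $X^{(2)}(\tau)$, during which at least two are idle;
- $X_{\mathcal A}(\tau)$, during which all cells of $\mathcal A\subseteq\mathcal S$ are idle.

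Call $\mathcal A$ *thin* if, for every $\eta>0$, there is $T>0$ such that the $\mathcal A$-network started empty has $X_{\mathcal A}(T)\le\eta X(T)$ for all $p$ near $p^\star$. We shall show that every set of at least two cells is thin. Constants $C$ may now depend on the network and on $\eta$, but not on $p$, $\tau$ or the initial state.

*Step 1: Passing to a larger network.* Let $\mathcal A\subseteq\mathcal S$ be thin and $\eta>0$. We claim that, for $p$ near $p^\star$ and bounded $\tau$, the $\mathcal S$-network satisfies

$$
X_{\mathcal A}(\tau)\le\eta X(\tau)+C\sum_{k\in\mathcal S\setminus\mathcal A}X_{\mathcal A\cup\{k\}}(\tau)+C. \tag{18}
$$

Take $T$ from the definition of thinness. Near $p^\star$, all speeds lie in a fixed interval $[s_-,s_+]$ with $s_->0$. Cover the event that all cells of $\mathcal A$ are idle by windows of length $T$.

Suppose every cell of $\mathcal S\setminus\mathcal A$ starts a window with backlog above $s_+T$. These cells stay busy, so $\mathcal A$ evolves as the $\mathcal A$-network started empty. Thinness then bounds the contribution of this window.

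Otherwise, some $k\in\mathcal S\setminus\mathcal A$ has backlog at most $s_+T$. Put $T'=1+s_+T/s_-$. With probability at least $e^{-T'\sum_i\nu_i}$, no job arrives during the next $T'$ time units. In that event, all of $\mathcal A\cup\{k\}$ is idle for at least one time unit. The contribution of the window, which is at most $T$, is therefore at most $C$ times the expected time for which $\mathcal A\cup\{k\}$ is idle in this extended window.

Sum over windows opened before $\tau$. The extended windows end by $\tau+T'$, and each instant lies in at most $1+T'/T$ of them. This proves (18).

Now fix $\mathcal S$ with $|\mathcal S|\ge2$. Assume inductively that its proper subsets of size at least two are thin. Apply (18) to pairs, then to triples, and so on. At each stage choose $\eta$ small relative to the constants already obtained. For every $\eta>0$, this gives

$$
X^{(2)}(\tau)\le\eta X(\tau)+CX_{\mathcal S}(\tau)+C. \tag{19}
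$$

*Step 2: Emptying a large backlog takes infinite expected idle time.* Let $p=p^\star$ and $V(0)\neq\mathbf 0$. Let $\tau\le\infty$ be the first time the $\mathcal S$-network is empty, and suppose that $X(\tau)<\infty$.

The drift $d_k=1-B_ks_k(B;p^\star)$ is bounded, and vanishes when all cells are busy. Hence the vector

$$
\Phi=V(0)+\mathbb E\int_0^\tau d(t)\,\mathrm dt,
$$

indexed by $\mathcal S$, is well defined. We show that $\Phi=\mathbf 0$.

Let $\chi_k^2=\operatorname{Var}A_k(1)\in(0,\infty)$. For non-zero $\omega\ge\mathbf 0$, put

$$
\Psi(\omega)=\sum_{k\in\mathcal S}\log\mathbb Ee^{-\omega_k(A_k(1)-1)}=\frac12\sum_k\chi_k^2\omega_k^2+o(\|\omega\|^2),
$$

which is positive. The generator of $V$ maps $e^{-\omega^TV}$ to $(\Psi(\omega)-\omega^Td)e^{-\omega^TV}$. As in [17], we obtain a martingale,

$$
e^{-\omega^TV(t)-\Psi(\omega)t}+\int_0^t\omega^Td(u)\,e^{-\omega^TV(u)-\Psi(\omega)u}\,\mathrm du ,
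$$

and it is bounded. Optional stopping and dominated convergence give

$$
1-\mathbb Ee^{-\Psi(\omega)\tau}=\omega^T\Phi+o(\|\omega\|)\qquad(\omega\to\mathbf 0).
$$

Let $\omega$ tend to zero along any ray. It follows that $\Lambda=\lim_{q\downarrow0}(1-\mathbb Ee^{-q\tau})/\sqrt{2q}$ exists, and that

$$
\omega^T\Phi=\Lambda\Big(\sum_k\chi_k^2\omega_k^2\Big)^{1/2}\qquad\text{for all }\omega\ge\mathbf 0 .
$$

This is a vector form of a Tauberian identity of Novikov [18]. The left side is linear in $\omega$. Since $|\mathcal S|\ge2$, the right side is linear only if $\Lambda=0$. Thus $\Phi=\mathbf 0$.

Put $u^T=\mathbf 1^T(I-M)^{-1}$, which is positive, and restrict it to $\mathcal S$. When $k$ is the only idle cell,

$$
u^Td=u_k-\sum_{i\in\mathcal S}u_iM_{ik}\ge1 .
$$

Consequently, for a constant $C'$ that depends only on the network,

$$
0=u^T\Phi\ge u^TV(0)+X(\tau)-C'X^{(2)}(\tau).
$$

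Apply (19) with $\eta=1/C'$ at time $\min\{\tau,t\}$, where the term $X_{\mathcal S}$ is zero, and let $t\to\infty$. We obtain $u^TV(0)\le C$. Therefore $X(\tau)=\infty$ whenever $u^TV(0)>C$.

*Step 3: The set $\mathcal S$ is thin.* Keep $p=p^\star$ and start empty. Divide time into cycles, each beginning when the network becomes empty; a cycle may be infinite. Each cycle starts with an empty period of mean $1/\nu$, where $\nu=\sum_{k\in\mathcal S}\nu_k$. With positive probability, a burst of arrivals then takes $u^TV$ above the constant of Step 2. So the expected time in a cycle with some cell idle is infinite.

Let $H_R$ be the part of this expectation that comes from the first $R$ time units of the cycle. Then $H_R\to\infty$. Let $N_R$ be the expected number of cycles begun in $[0,R]$. Renewal functions are subadditive, so

$$
X_{\mathcal S}(2R)\le N_{2R}/\nu\le2N_R/\nu,\qquad X(2R)\ge N_RH_R .
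$$

Hence $X_{\mathcal S}(2R)/X(2R)\to0$.

For fixed $R$, both expectations are continuous in $p$ at $p^\star$. Indeed, for $p$ near $p^\star$, monotonicity places them between their values in the two networks whose speeds are $1\pm\zeta$ times those at $p^\star$, with $\zeta$ arbitrarily small. After a time change, scaling all speeds amounts to scaling the arrival rates. The law of the inputs on a bounded interval is continuous in these rates in total variation. Thus $\mathcal S$ is thin, and the induction is complete.

*Step 4: Stationarity.* The lemma is trivial for $n=1$. Otherwise take $\mathcal S=\mathcal N$, and bound $X_{\mathcal N}$ in (19) by (18). For every $\eta>0$ and all $p$ near $p^\star$, this gives $X^{(2)}(t)\le\eta X(t)+C$. Start empty, divide by $t$, and let $t\to\infty$. ∎

### C. Main Result: A Test for Local Optimality

Write $\xi_i=\log(p_i/p_i^\star)$.

**Theorem 3.** Consider any network in which $p^\star$ exists.

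(a) Suppose that job sizes have finite variance and $\rho(M)<1$. As $p\to p^\star$ through stable vectors,

$$
\varepsilon=(I-M)^{-1}G\xi+o(\|\xi\|),\qquad p^Tx(p)-\mathbf 1^Tp^\star=\mu^T\varepsilon+o(\|\varepsilon\|). \tag{20}
$$

(b) If job sizes have finite variance and $\mu>\mathbf 0$, every stable $p$ in some neighbourhood of $p^\star$ has $p^Tx(p)>\mathbf 1^Tp^\star$.

(c) If $\mu_k<0$ for some $k$, every neighbourhood of $p^\star$ contains a stable $p$ with $p^Tx(p)<\mathbf 1^Tp^\star$.

*Proof:* (a) The variable $s_i(\mathbf 1;p)-B_is_i(B;p)$ is bounded. It is zero when no cell is idle, and equals $(I-M)_{ik}+o(1)$ when only $k$ is idle. By Lemma 6, the latter event has probability $\varepsilon_k+o(\|\varepsilon\|)$, and the remaining patterns have probability $o(\|\varepsilon\|)$. Taking expectations and using (2),

$$
s(\mathbf 1;p)-\mathbf 1=(I-M)\varepsilon+o(\|\varepsilon\|).
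$$

The left side is $G\xi+o(\|\xi\|)$. Both matrices are invertible, so $\|\xi\|$ and $\|\varepsilon\|$ have the same order, and the first formula follows. The energy difference is $(p^\star)^T(\xi-\varepsilon)+o(\|\varepsilon\|)$. Substituting for $\xi$ and using (17) gives the second formula.

(b) If $\mu>\mathbf 0$, then $v^TM<v^T$ with $v>\mathbf 0$, so $\rho(M)<1$. Apply (20) with $\varepsilon>\mathbf 0$.

(c) Choose $\zeta>0$ with $\mu_k+\zeta v^T\mathbf 1<0$. For small $t>0$, set

$$
\xi=tG^{-1}\big((I-M)e_k+\zeta\mathbf 1\big).
$$

Then $s_k(\mathbf 1;p)=1+t(1+\zeta)+o(t)$, so $\varepsilon_k\ge t$ by (3). For $i\ne k$, monotonicity of the speeds gives

$$
\mathbb Es_i\ge s_i(\mathbf 1;p)+t\big(s_i(\mathbf 1-e_k;p)-s_i(\mathbf 1;p)\big)=1+t\zeta+o(t)>1 .
$$

Hence $p$ is stable. Its energy is at most

$$
\mathbf 1^Tp-tp_k=\mathbf 1^Tp^\star+t(\mu_k+\zeta v^T\mathbf 1)+o(t)<\mathbf 1^Tp^\star .\qquad\blacksquare
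$$

**Remark 3.** Linearizing the NLCE gives the first formula in (20) with $M_{ik}$ replaced by the derivative $-\partial s_i/\partial b_k$ at $b=\mathbf 1$. The queues use the finite difference $M_{ik}$ instead. Under the assumptions of part (a), this is the only first-order correction that load coupling needs at full load.

## VI. Numerical Examples

In these examples, each cell has one user, direct gains equal one, and $\sigma^2=1$.

*The local test can fail.* Take two cells with cross gain $w<1$ and demands $\log2$. Then $p_i^\star=1/(1-w)$, and both margins have the sign of

$$
2\log2-\log\frac{2-w}{1-w}-\frac{1-w}{2}.
$$

This expression decreases in $w$ and vanishes at $w\approx0.541$. For job sizes of finite variance, full load is locally optimal below this value. Above it, full load is not optimal, although the averaged model declares it optimal for every $w<1$.

*Theorem 2 needs weak interferers.* Take two cells with cross gain $1/3$ and demands $2$. This is the example in [1] for which full load is not implementable. Let $p=(1200,60)$. Cell 1 always has speed at least $\frac12\log(1+1200/21)>2$, so it is idle more than half the time. During that time, cell 2 has speed $\frac12\log61>2$. Hence $\mathbb Es_2>1$, and the network is stable.

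*Theorem 2 needs independent inputs.* Replace each cell of the previous example by $N$ copies that share one input process. Let each copy interfere only with the copies of the other cell, with gain $1/(3N)$. The dynamics are unchanged, so the network is stable, and the powers are $(1200,1/N)$-regular. Yet $p^\star$ does not exist: at full load, a cell of least power has SINR below $3$, and $\log4<2$. Thus the theorem cannot follow from an inequality that holds for all joint distributions of the activities.

## VII. Conclusion

For independent compound Poisson traffic, bounded SINRs, demands bounded below and individually weak interferers, full load is exactly energy-optimal in the queue-coupled network, whatever its size. Under (15), the single equation (1) determines both the stability region under power control and the minimum energy of every cell. For arbitrary gains and job sizes of finite variance, the muting margins decide local optimality unless the smallest margin is zero.

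The threshold $\delta$ produced by the proof is very small, and we do not claim that it covers deployed networks. Finding the best threshold, and the global optimum when interferers are strong, remain open. The results also do not cover queue-dependent powers, or schedulers that change the proportions in which the users of a cell are served.

## Appendix

*Proof of Lemma 1:* (a) By [1, Theorem 2], equation (1) is equivalent to $p=h(p)$ for a standard interference function $h$. Here $h_i(q)$ is the power that makes $f_i=1$ when the other cells use $q$. The hypothesis says that $h(q)\le q$, so the iterates of $h$ from $q$ decrease to a fixed point [14].

(b) Suppose that $t=\max_kp_k^\star/q_k>1$, attained at $i$. Then $q_i=p_i^\star/t$ and $q\ge p^\star/t$. Since $\sigma^2>0$, every user of cell $i$ has a strictly smaller full-load SINR under $q$ than under $p^\star$. Thus $f_i(\mathbf 1;q)>1$ and $q_i<p_i^\star$, a contradiction.

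(c) If $\max_kq_k/p_k^\star>1$, the same argument gives $f_i(\mathbf 1;q)<1$ at a maximizing index. ∎

*Proof of Lemma 2:* (a) By ergodicity, $V_i[s]$ is almost surely finite or almost surely infinite, and it is finite if $\mathbb Es>1$ [15]. If it is finite, its increment over a unit interval is integrable, and has mean zero by stationarity. This gives $\mathbb E[s(1-U_i[s])]=1$. If it is infinite, then $U_i[s]=0$ and $\mathbb Es\le1$.

(b) The ordering follows from the definition. By (a),

$$
\mathbb E\big[s(U_i[s]-U_i[s'])\big]\le(\mathbb Es-1)^+-(\mathbb Es'-1)^+\le\mathbb E(s-s').
$$

(c) By time reversal, the idle probability is $\mathbb P(A_i(u)\le cu\text{ for all }0\le u\le t)$, which is non-increasing in $t$. Takács's ballot theorem [16] states that, given $A_i(t)$, this event has probability $(1-A_i(t)/(ct))^+$. ∎

## References

[1] C. K. Ho, D. Yuan, L. Lei, and S. Sun, "On power and load coupling in cellular networks for energy optimization," arXiv:1402.5726, 2014.

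[2] I. Siomina and D. Yuan, "Analysis of cell load coupling for LTE network planning and optimization," *IEEE Trans. Wireless Commun.*, 2012.

[3] A. Fehske and G. Fettweis, "Aggregation of variables in load models for interference-coupled cellular data networks," in *Proc. IEEE ICC*, 2012.

[4] L. Lei, D. Yuan, C. K. Ho, and S. Sun, "Optimal cell clustering and activation for energy saving in load-coupled wireless networks," arXiv:1502.04344, 2015.

[5] L. You, L. Lei, and D. Yuan, "Optimizing power and user association for energy saving in load-coupled cooperative LTE," arXiv:1602.08444, 2016.

[6] Z. Yang, C. Pan, W. Xu, H. Xu, and M. Chen, "Joint time allocation and power control in multi-cell networks with load coupling: Energy saving and rate improvement," arXiv:1707.00123, 2017.

[7] R. L. G. Cavalcante, S. Stańczak, J. Zhang, and H. Zhuang, "Low complexity iterative algorithms for power estimation in ultra-dense load coupled networks," *IEEE Trans. Signal Process.*, 2016.

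[8] T. Bonald, S. Borst, N. Hegde, and A. Proutière, "Wireless data performance in multi-cell scenarios," in *Proc. ACM SIGMETRICS/Performance*, 2004.

[9] G. Fayolle and R. Iasnogorodski, "Two coupled processors: The reduction to a Riemann–Hilbert problem," *Z. Wahrsch. Verw. Gebiete*, 1979.

[10] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, 2008; revised version arXiv:1001.1560.

[11] V. Anantharam, "The stability region of the finite-user slotted ALOHA protocol," *IEEE Trans. Inf. Theory*, 1991.

[12] C. Bordenave, D. McDonald, and A. Proutière, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[13] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probab. Theory Related Fields*, 1988.

[14] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

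[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

[16] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[17] O. Kella and W. Whitt, "Useful martingales for stochastic storage processes with Lévy input," *J. Appl. Probab.*, 1992.

[18] A. A. Novikov, "Martingales, Tauberian theorem, and strategies of gambling," *Theory Probab. Appl.*, vol. 41, 1997.
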